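# True model vs. wrong model in likelihood based phylogenetic reconstruction: a square-root law for trees with short edges

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In simulations, an oversimplified substitution model often recovers a phylogeny more reliably than the model that generated the data. For maximum likelihood (ML), the usual explanation is topological bias: the wrong model favors some trees and pays for this on others.

**Results:** We prove that a wrong model can win without favoring any topology. We consider independent sites, a reversible rate matrix with positive rates, a fixed number of taxa, and trees whose edges are sufficiently short and within a fixed factor of each other. The error probability of ML decays exponentially in the sequence length. We find the first two terms of its exponent for every assumed matrix of the same kind with the correct base frequencies. The assumed matrix enters through a single constant, which does not depend on the tree. For uniform base frequencies, the best assumed rates are the *square roots* of the true rates. In Kimura's model with rate ratio $\kappa>1$, each assumed ratio strictly between $1$ and $\kappa$ beats the true ratio on *every* such tree. We also construct, for alphabets of at least three letters, a method whose exponent is at least that of true-model ML on all trees, short or long. Its exponent is strictly larger when one internal edge is short enough, for almost every choice of the other edge lengths.

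**Conclusions:** ML under the true model is asymptotically inadmissible as an estimator of tree topology. On the short trees above, an explicit modeling error reduces the stochastic error for all topologies at once.

**Keywords:** Phylogenetic reconstruction, Model misspecification, Maximum likelihood, Error exponents

## Introduction

Most methods of phylogenetic reconstruction require a substitution model, and it is natural to try to supply the true one. Yet simulations have long cast doubt on whether this gives the best chance of finding the true tree [1-3]. Yang [2,3] found trees on which ML errs less often under a false model than under the true one, and questioned whether the classical efficiency of ML extends to topologies. Bruno and Halpern [4] traced such examples to a bias of the false model toward the tree being simulated. Swofford et al. [5] explained the apparent successes of parsimony in the same way.

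Work on distance methods suggests that bias is not the whole story. Distance formulas can be tuned for topological accuracy [6,7], and Doerr, Gronau, Moran and Yavneh [8] separated the systematic error of a formula from its stochastic noise. They applied the Jukes-Cantor (JC) formula [9] to data from Kimura's two-parameter (K2P) model [10]. In their simulations it beat the correct formula even on many quartets where its bias points the wrong way, though it lost on sufficiently unbalanced ones.

This raises a sharper question. Can one wrong model win on *all* trees of a class that favors no topology, against ML supplied with the true rate matrix? If so, which wrong model is best?

We answer both questions for a fixed number of taxa and trees with sufficiently short edges of comparable lengths. Methods are compared tree by tree, through the exponential rate at which their error probability decays with the sequence length. For ML under an assumed reversible matrix with the correct base frequencies, this rate is

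$$\min_\sigma\left\{\ell_\sigma-2\sqrt{C\,\ell_\sigma h_\sigma}\right\}$$

up to smaller terms. Here $\sigma$ ranges over the internal edges, $\ell_\sigma$ is the length of $\sigma$, and $h_\sigma$ is determined by the four adjacent edges. The constant $C$ depends only on the true and assumed matrices, so the ranking of models is the same on all these trees. In general the true model is not ranked first. For uniform base frequencies the winner has the square roots of the true rates, and the true model merely ties with JC to this order. On quartets with uniform base frequencies, any further gain of this order, by any method, costs an equal loss on another quartet.

The suboptimality of the true model is not confined to short trees. For alphabets of at least three letters, we give a method whose rate is never below that of true-model ML. For almost every tree with a single vertex of degree four, its rate is strictly higher on all three resolutions, provided that the new edge is short enough.

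Earlier analyses of the accuracy of ML give sequence-length bounds [11,12] or large-sample approximations of reconstruction probabilities and biases [13]. Error exponents were computed in [14] for Markov trees with no hidden vertices. We know of no earlier proof that a misspecified substitution model improves on the true one throughout such a class of trees.

Several ingredients come from elsewhere. Felsenstein [15] showed that at low rates likelihood acts as a weighting of characters by the logarithms of their rates. Describing achievable exponents by balls of relative entropy goes back to Hoeffding [16]; see also [17,18]. Uniform improvements of the generalized likelihood ratio test are known for certain Gaussian communication channels [19,20]. The obstruction that we use for long trees is a form of Efron's statistical curvature [21].

Section "Background" sets up the problem. Section "The error exponent under an assumed model" proves the formula above. Section "The square-root law" optimizes it and compares the result with arbitrary methods and with distance formulas. Section "Trees with long edges" proves inadmissibility on the full set of model trees.

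## Background

### Substitution models

Fix a finite alphabet $\mathcal A$ and a number $n\ge4$ of leaves. A *rate matrix* $Q$ always has positive off-diagonal entries and zero row sums. It is reversible with stationary distribution $\pi$, and is scaled to one substitution per unit time. For an ordered pair $j=(x,y)$ of distinct letters, put

$$\mu_j=\pi_xQ_{xy},\qquad m_j=\tfrac12(Q_{xy}+Q_{yx}).$$

Both are symmetric in $x,y$, and $\sum_j\mu_j=1$. We write $\langle f\rangle=\sum_j\mu_jf_j$.

A *model tree* is an unrooted binary topology $T$ with edge lengths $\ell_e\in(0,\infty)$. The transition matrices $e^{\ell_eQ}$ define a distribution $p$ on *patterns* $\chi\in\mathcal A^n$. By reversibility, the probability that two leaves differ is a strictly increasing function of their distance, with slope $1$ at zero. Hence $p$ determines the leaf distances, and with them the edges of positive length and their lengths [22]. We identify a model tree with its distribution, and an edge with its split of the leaves.

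The constant pattern with letter $x$ is denoted by $x^n$. For a split $\sigma$ with ordered sides, $(\sigma;j)$ is the pattern with $x$ on the first side and $y$ on the second. We call these the $\sigma$-*patterns*.

### Likelihood and error exponents

The data are $k$ independent patterns drawn from $p$, with empirical distribution $q$. The *assumed* rate matrix $\tilde Q$ has the same stationary distribution as $Q$. Quantities computed from it carry a tilde. For a topology $U$, let

$$\tilde L_U(q)=\max_\lambda\sum_\chi q(\chi)\log\tilde p_{U,\lambda}(\chi),$$

where the edge lengths $\lambda_e$ range over $[0,\infty]$. This function of $q$ is finite and convex, hence continuous at strictly positive $q$. The method $\mathrm{ML}(\tilde Q)$ returns a topology maximizing it, with ties broken arbitrarily.

**Definition 2.1** (Error exponents). *For a possibly randomized method $M$ and a model tree $p$, let $P_k(M,p)$ be the probability that $M$ returns a wrong topology from $k$ sites. The exponents $E^-(M,p)$ and $E^+(M,p)$ are the lower and upper limits of $-\frac1k\log P_k(M,p)$.*

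Put $\varphi(a,b)=a\log(a/b)-a+b$, so that relative entropy is $D(q\|p)=\sum_\chi\varphi(q(\chi),p(\chi))$. We use the standard bounds

$$(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le(a-b)^2/b. \tag{1}$$

For any positive function $f$ on patterns, summing $\varphi(q,pf)\ge0$ gives

$$D(q\|p)\ge\sum_\chi q\log f+\sum_\chi p\,(1-f). \tag{2}$$

We also use the method of types [23, Chapter 11]. There are polynomially many empirical distributions of $k$ sites, and each such $q$ has probability $e^{-kD(q\|p)}$ up to a factor polynomial in $k$.

**Lemma 2.2.** *Let $p$ have topology $T$. Let $F_T$ be the set of $q$ with $\tilde L_U(q)\ge\tilde L_T(q)$ for some $U\ne T$. Let $G_T$ be the set of strictly positive $q$ with $\tilde L_U(q)>\tilde L_T(q)$ for some $U$. Then*

$$\inf_{F_T}D(q\|p)\le E^-(\mathrm{ML}(\tilde Q),p)\le E^+(\mathrm{ML}(\tilde Q),p)\le\inf_{G_T}D(q\|p).$$

*Proof.* An error requires $q\in F_T$, and is certain when $q\in G_T$. The set $G_T$ is open, so each of its points is a limit of empirical distributions $q_k\in G_T$. Both bounds now follow from the method of types. □

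**Note.** The last inequality also holds for the topology of largest posterior probability, under any fixed prior that charges every open set of lengths on every topology. Indeed, as $q_k\to q>0$, the marginal likelihood of $U$ is $e^{k(\tilde L_U(q)+o(1))}$. Theorems 4.1 and 5.1 use only this upper bound for the true-model method, so they also apply to Bayesian inference under the true model. A Bayes rule minimizes the average error for each $k$, so it cannot be beaten on all trees at a fixed $k$. All our comparisons fix the tree first and then let $k\to\infty$.

### Short trees

Fix $K\ge1$, as large as desired.

**Definition 2.3** (Short tree). *A model tree is $(\varepsilon,\delta)$-short if all its edges have lengths in $[\varepsilon,K\varepsilon]$, except that one internal edge may be shorter, and the smallest internal length $t$ satisfies $\varepsilon^2\le\delta t$. We put $\omega=\varepsilon\sqrt t$.*

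In particular, every tree with all lengths in $[\varepsilon,K\varepsilon]$ is $(\varepsilon,\delta)$-short once $\varepsilon\le\delta$. This includes quartets of both the Farris and the Felsenstein type, called types A and B in [8].

For short trees, asymptotic notation refers to an arbitrary sequence of trees with $\delta\to0$, so all estimates are uniform in the tree. Constants may depend on $n,K,Q$ and on a compact set of rate matrices containing $\tilde Q$. We write $a\sim b$ for $a/b\to1$, and $a\asymp b$ when the ratio lies between positive constants. Observe that

$$\varepsilon\to0,\qquad\varepsilon^2=o(\omega),\qquad\omega=o(t),\qquad t=O(\varepsilon).$$

Contracting an internal edge $\sigma$ gives a tree $S$ with one vertex of degree four. Let the edges at this vertex have lengths $\ell_1,\dots,\ell_4$ and lead to leaf sets $X_1,\dots,X_4$, with $\sigma=X_1X_2|X_3X_4$. Define

$$h_\sigma=\ell_1\ell_2+\ell_3\ell_4,\qquad g^\sigma_j=Q_{yx}\ell_1\ell_2+Q_{xy}\ell_3\ell_4 .$$

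The other two pairings of the sets $X_i$ are the *rivals* of $\sigma$. For a rival $\tau$, we define $h_\tau$ and $g_j^\tau$ in the same way.

**Lemma 2.4.** *Consider trees with no vertex of degree two and with edge lengths $O(\varepsilon)$.*

*(a) We have $p(x^n)=\pi_x+O(\varepsilon)$, and $p(e;j)=\ell_e\mu_j+O(\varepsilon^2)$ for each edge $e$. Every other pattern has probability $O(\varepsilon^2)$.*

*(b) Let $p_u$ be obtained by inserting $\sigma$ into $S$ with length $u=O(\varepsilon)$. Then $p_0(\sigma;j)=\mu_jg_j^\sigma+O(\varepsilon^3)$ and $p_u\ge(1-O(u))p_0$. Moreover,*

$$p_u(\chi)-p_0(\chi)=\begin{cases}-u\pi_x|Q_{xx}|+O(u\varepsilon)&\chi=x^n,\\ u\mu_j+O(u\varepsilon)&\chi=(\sigma;j),\\ O(u\varepsilon^2)&\chi=(\tau;j),\ \tau\text{ a rival},\\ O(u\varepsilon)&\text{otherwise.}\end{cases}$$

*(c) For positive lengths $\ell,\lambda$ on the same tree, $p_\ell\le O(1)\prod_e\max(1,\ell_e/\lambda_e)\;\tilde p_\lambda$.*

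*Proof.* A pattern probability is a sum over assignments of letters to the internal vertices. Each term is a stationary probability at an arbitrary root, times one entry of $e^{\ell_eQ}=I+\ell_eQ+O(\ell_e^2)$ per edge. Keeping the terms with at most one change gives (a). Comparing the terms one by one gives (c).

For (b), consider the pattern $(\sigma;j)$ on $S$. If the central letter is not $y$, the branches toward $X_3$ and $X_4$ each contain a change. If it is not $x$, so do the other two branches. Thus only two assignments have exactly two changes, and none has fewer. Their leading terms are $\pi_xQ_{xy}^2\ell_3\ell_4$ and $\pi_yQ_{yx}^2\ell_1\ell_2$, with sum $\mu_jg^\sigma_j$.

Keeping the assignments with no change on $\sigma$ gives the lower bound on $p_u$. Finally, $p_u-p_0$ is the same sum with $e^{uQ}-I=uQ+O(u^2)$ placed on $\sigma$. Only constant patterns and $\sigma$-patterns need no change on the other edges. A $\tau$-pattern needs two such changes, one between $X_1$ and $X_2$ and one between $X_3$ and $X_4$. □

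## The error exponent under an assumed model

For $j=(x,y)$, let $r_j=Q_{xy}/\tilde Q_{xy}=\mu_j/\tilde\mu_j$, which is symmetric in $x,y$. Define

$$A=\langle m/r\rangle,\qquad B=\langle r\rangle,\qquad C=C(\tilde Q)=AB .$$

By the Cauchy-Schwarz inequality, $B=\sum_j\mu_j^2/\tilde\mu_j\ge1$.

**Theorem 3.1.** *Uniformly over $(\varepsilon,\delta)$-short trees $p$, as $\delta\to0$,*

$$E^\pm(\mathrm{ML}(\tilde Q),p)=\min_{\sigma\ \mathrm{internal}}\left\{\ell_\sigma-2\sqrt{C(\tilde Q)\,\ell_\sigma h_\sigma}\right\}+o(\omega). \tag{3}$$

Denote the minimum by $e^*$. Since $\varepsilon^2\le h_\sigma\le2K^2\varepsilon^2$, we have $e^*\le t-2\sqrt C\,\omega$, and a minimizing edge has $\ell_\sigma\sim t$. Whenever $\ell_\sigma\sim t$, all edges other than $\sigma$ have lengths $\asymp\varepsilon$.

We first show that the most probable errors replace a single edge by a rival. We then bound the cost of such an error from both sides.

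### Locating the error

**Lemma 3.2.** *Let $p$ be short with topology $T$, and let $D(q\|p)\le t$. Suppose that one of the following holds:*

*(a) $U\ne T$ and $\tilde L_U(q)\ge\tilde L_T(q)$;*

*(b) $U=T$, and some internal edge $\sigma$ has $q(\sigma;j)=O(\omega)$ for all $j$.*

*In case (a), $U$ is obtained from $T$ by replacing one edge $\sigma$ with a rival. In both cases $\ell_\sigma\sim t$. Any maximizing lengths on $U$ satisfy $\lambda_e\sim\ell_e$ on the edges of $S=T/\sigma$, and the remaining edge of $U$ has fitted length $o(\varepsilon)$.*

*Proof.* If $b=O(\varepsilon^2)$ and $0\le a\le1$, then

$$a\log(1/\varepsilon)\le3\varphi(a,b)+o(\varepsilon). \tag{4}$$

Indeed, either $a\le\varepsilon^{3/2}$, or $\log(a/b)-1\ge\frac13\log(1/\varepsilon)$. If $b$ is also bounded below by a fixed power of $\varepsilon$, then

$$\varphi(a,b)=O\big(a\log(1/\varepsilon)+\varepsilon^2\big). \tag{5}$$

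*Step 1: the fitted lengths are $O(\varepsilon)$.* By (1), $q(x^n)=\pi_x+O(\sqrt\varepsilon)$, and $q$ is $O(\varepsilon)$ on nonconstant patterns. By (4), $q(\chi)\log(1/\varepsilon)=O(\varepsilon)$ for each nonconstant $\chi$ that is not a split pattern of $T$. Let $\tilde p^\circ$ be the distribution under $\tilde Q$ on $T$ with all lengths equal to $\varepsilon$. Then (1), (5) and Lemma 2.4(a) give $D(q\|\tilde p^\circ)=O(\varepsilon)$.

The fitted distribution $\hat p=\tilde p_{U,\lambda}$ has at least the likelihood of $\tilde p^\circ$, so

$$D(q\|\hat p)=O(\varepsilon). \tag{6}$$

By (1), nonconstant patterns have probability $O(\varepsilon)$ under $\hat p$. Hence all fitted leaf distances, and all fitted lengths, are $O(\varepsilon)$.

*Step 2: one edge accounts for almost all of $D(q\|p)$.* In case (a), let $\sigma$ be a split of $T$ missing from $U$. Then $\hat p(\sigma;j)=O(\varepsilon^2)$, so (4) and (6) give $q(\sigma;j)=o(\varepsilon)$. In case (b) this holds by assumption. By (1), the $\sigma$-patterns contribute at least $\ell_\sigma-o(\varepsilon)$ to $D(q\|p)$.

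Two missing splits would contribute at least $t+\varepsilon-o(\varepsilon)>t$. So in case (a) exactly one split is missing, and it is replaced by a rival. In both cases $\ell_\sigma\le t+o(\varepsilon)$. Since either $\ell_\sigma=t$ or $\ell_\sigma\ge\varepsilon$, we get $\ell_\sigma\sim t$.

All other patterns together contribute $o(\varepsilon)$. Thus, by (1),

$$q(x^n)=\pi_x+o(\sqrt\varepsilon),\qquad q(e;j)\sim\ell_e\mu_j\quad(e\in S). \tag{7}$$

Every remaining pattern has $q(\chi)\log(1/\varepsilon)=o(\varepsilon)$, except possibly the $\sigma$-patterns in case (a). This follows from (4), together with $\omega=O(\varepsilon^{3/2})$ in case (b).

*Step 3: the fitted lengths.* Let $\tilde p_S$ be the distribution under $\tilde Q$ on $S$ with the true lengths. It belongs to the family fitted on $U$, so

$$\sum_\chi\big[\varphi(q,\hat p)-\varphi(q,\tilde p_S)\big]\le0 .$$

We bound the terms from below.

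- For $e\in S$, (6) and (7) give $\lambda_e\asymp\varepsilon$. The $e$-patterns therefore contribute $\varphi(\ell_e,\lambda_e)+o(\varepsilon)$.
- Let the remaining edge of $U$ have fitted length $v$. By (1) and (5), its patterns contribute at least $v-o(\varepsilon)$.
- In case (a), the $\sigma$-patterns have $q=o(\varepsilon)$, $\hat p=O(\varepsilon^2)$ and $\tilde p_S\asymp\varepsilon^2$. They contribute at least $-o(\varepsilon)$.
- For all other patterns, $\varphi(q,\tilde p_S)=o(\varepsilon)$ by (1) or (5).

Hence $\sum_{e\in S}\varphi(\ell_e,\lambda_e)+v=o(\varepsilon)$, which proves the claim. □

The following notation serves for both halves of the theorem. Suppose that $\ell_\sigma\sim t$, let $\tau$ be a rival of $\sigma$, and give $S$ lengths $\lambda_e\sim\ell_e$. Let $\tilde p_0$ be the resulting distribution under $\tilde Q$. Inserting $\sigma$ with length $u$ gives $\tilde p^\sigma_u$, and inserting $\tau$ with length $v$ gives $\tilde p^\tau_v$. Put $\tilde g_j=g_j/r_j\asymp\varepsilon^2$ for both splits. For $u,v=o(\varepsilon)$, Lemma 2.4(b) gives

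$$\tilde p_u^\sigma(\sigma;j)\sim\tilde\mu_j(u+\tilde g^\sigma_j),\qquad\tilde p_v^\tau(\sigma;j)\sim\tilde p_0(\sigma;j)\sim\tilde\mu_j\tilde g_j^\sigma, \tag{8}$$

and likewise with the two splits exchanged. By the symmetry of $\mu$ and $r$,

$$\langle\tilde g^\sigma\rangle=Ah_\sigma,\qquad\langle g^\tau/\tilde g^\tau\rangle=B. \tag{9}$$

### The lower bound in Theorem 3.1

By Lemma 2.2 it suffices to bound $D(q\|p)$ for $q\in F_T$. Since $e^*<t$, we may assume that $D(q\|p)\le t$. By Lemma 3.2(a), some $\tilde p_v^\tau$ with $v=o(\varepsilon)$ has at least the likelihood of every $\tilde p^\sigma_u$.

Fix $\eta\in(0,1)$, put $B'=(1+\eta)B$, and choose

$$u=\sqrt{AB'\ell_\sigma h_\sigma},\qquad\Lambda=\log\frac u{\varepsilon^2},\qquad s=1-\frac{\log B'}\Lambda .$$

Then $u\asymp\omega$, $\Lambda\to\infty$, and $s\to1$ from below. Let $R=\tilde p^\tau_v/\tilde p^\sigma_u$. Since $\sum q\log R\ge0$, inequality (2) gives

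$$D(q\|p)\ge\sum_\chi p(\chi)\big(1-R(\chi)^s\big).$$

We divide this sum into five parts.

*Constant patterns.* Here $R=1+(u-v)|\tilde Q_{xx}|+O((u+v)\varepsilon)$. Since $\sum_x\pi_x|\tilde Q_{xx}|=1$, the contribution is $v-u+o(\omega+v)$.

*Split patterns of $S$.* Here $p=O(\varepsilon)$ and $R=1+O(u+v)$. The contribution is $o(\omega+v)$.

*The $\sigma$-patterns.* Here $p=\ell_\sigma\mu_j+O(\varepsilon^2)$. By (8) and the choice of $s$, we have $R^s\sim B'\tilde g_j^\sigma/u$. By (9), the contribution is

$$\ell_\sigma-\frac{AB'\ell_\sigma h_\sigma}{u}+o(\omega)=\ell_\sigma-u+o(\omega).$$

*The $\tau$-patterns.* Here $p\sim\mu_jg_j^\tau$ and $R\sim1+v/\tilde g^\tau_j$. By (9), the sum of $pR$ over these patterns is $(1+o(1))Bv+O(\varepsilon^2)$. If $v\ge u/\Lambda$, then $\log R\ge(1-o(1))\Lambda$, so $R^{s-1}\le(1+o(1))/B'$. If $v<u/\Lambda$, then $pR^s\le p+pR=o(\omega)$. In both cases the contribution is at least $-v/(1+\eta)-o(\omega+v)$.

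*All other patterns.* Lemma 2.4 gives

$$p=O(\varepsilon^2),\qquad\tilde p^\tau_v\le\tilde p_0+O(v\varepsilon),\qquad\tilde p_0=O(\tilde p_u^\sigma),\qquad p=O(t/u)\,\tilde p^\sigma_u .$$

Thus $pR=O(\varepsilon^2+v\sqrt t)$. Since $1-R^s\ge-R$, the contribution is at least $-o(\omega+v)$.

Adding the five parts, we obtain

$$D(q\|p)\ge\ell_\sigma-2u+\frac{\eta}{1+\eta}v-o(\omega+v)\ge\ell_\sigma-2u-o(\omega).$$

The right side is at least $e^*-O(\eta\omega)-o(\omega)$, and $\eta$ is arbitrary. □

### The upper bound in Theorem 3.1

Let $\sigma$ attain the minimum in (3), and let $\tau$ be either rival. Let $p_0$ be the true distribution with $\sigma$ contracted.

Given positive numbers $a_j,b_j\asymp\omega$, define a *test distribution* $q$ by $q(\sigma;j)=a_j$ and $q(\tau;j)=b_j$, with $q$ proportional to $p_0$ elsewhere. The factor of proportionality is $1+O(\omega)$. By Lemma 2.4, $q/p=1+O(t)$ on constant patterns and on split patterns of $S$. On the other patterns where $q$ is proportional to $p_0$, we have $q=O(p)$ and $p=O(\varepsilon^2)$. By (1), all these patterns contribute $O(\varepsilon^2)$ to $D(q\|p)$. Therefore

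$$D(q\|p)=\sum_j\varphi(a_j,\ell_\sigma\mu_j)+\sum_j\varphi(b_j,\mu_jg_j^\tau)+o(\omega). \tag{10}$$

By (9), the vectors $\nu^\sigma_j=\mu_j\tilde g_j^\sigma/(Ah_\sigma)$ and $\nu^\tau_j=\mu_jr_j/B$ each sum to one. Define

$$\psi_\sigma(y)=y\Big(\log y-1-\sum_j\nu_j^\sigma\log\tilde g_j^\sigma\Big),$$

and define $\psi_\tau$ likewise. Both have the form $y(\log(y/\varepsilon^2)+O(1))$.

Let $N=\sqrt{C\ell_\sigma h_\sigma}$ and fix $0<\eta<\sqrt C$. Since $N/\varepsilon^2\to\infty$, the intermediate value theorem gives $N'\sim N$ with

$$\psi_\tau(N')=\psi_\sigma(N)+\eta\omega .$$

Take $a_j=N\nu_j^\sigma$ and $b_j=N'\nu_j^\tau$. Then $a_j/(\ell_\sigma\mu_j)=B\tilde g_j^\sigma/N$ and $b_j/(\mu_jg_j^\tau)=N'/(B\tilde g_j^\tau)$. Substituting in (10),

$$\begin{aligned}D(q\|p)&=\big[\ell_\sigma-2N+N\log B-\psi_\sigma(N)\big]+\big[\psi_\tau(N')-N'\log B\big]+o(\omega)\\&=e^*+\eta\omega+o(\omega).\end{aligned}$$

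It remains to show that $q\in G_T$. The last quantity is eventually below $t$, so Lemma 3.2(b) applies. The best fit on $T$ is therefore some $\tilde p^\sigma_u$ with $u=o(\varepsilon)$ and $\lambda_e\sim\ell_e$. We keep these lengths on $S$ and compare both resolutions with $\tilde p_0$.

In $\sum q\log(\tilde p_u^\sigma/\tilde p_0)$, the constant patterns contribute $-(1+o(1))u$, and the $\tau$-patterns contribute $O(\omega u)$. Every other pattern, apart from the $\sigma$-patterns, has $q=O(\tilde p_0)$. It thus contributes at most $O(|\tilde p_u^\sigma-\tilde p_0|)=O(u\varepsilon)$. By (8),

$$\sum_\chi q\log\frac{\tilde p^\sigma_u}{\tilde p_0}\le N\sum_j\nu^\sigma_j\log\frac{u+\tilde g_j^\sigma}{\tilde g_j^\sigma}-(1-o(1))u+o(\omega)\le\psi_\sigma(N)+o(\omega).$$

For the last step, replace each numerator by $y=u+\max_j\tilde g^\sigma_j$ and maximize over $y>0$.

Now insert $\tau$ with length $N'$. The constant patterns contribute $-N'+o(\omega)$, and the $\tau$-patterns are covered by (8). The remaining patterns have total mass $O(\varepsilon)$ and likelihood ratio at least $1-O(N')$. Hence

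$$\sum_\chi q\log\frac{\tilde p^\tau_{N'}}{\tilde p_0}\ge\psi_\tau(N')-o(\omega).$$

The rival topology wins by at least $\eta\omega-o(\omega)>0$, so $q\in G_T$. Lemma 2.2 gives $E^+\le e^*+\eta\omega+o(\omega)$, and $\eta$ is arbitrary. □

## The square-root law

By Theorem 3.1, choosing a model amounts to minimizing $C$. For real $\gamma$, let $Q^{(\gamma)}$ be the rate matrix with off-diagonal entries proportional to

$$\frac{Q_{xy}}{(Q_{xy}+Q_{yx})^{\gamma}} .$$

It is reversible with stationary distribution $\pi$, and $Q^{(0)}=Q$. When $\pi$ is uniform, $Q^{(1)}$ is the JC matrix, and the rates of $Q^{(1/2)}$ are proportional to $\sqrt{Q_{xy}}$.

**Theorem 4.1.** *The constant $C(\tilde Q)$ is minimized only by $\tilde Q=Q^{(1/2)}$, where it equals $\langle\sqrt m\rangle^2$.*

*Suppose that $Q_{xy}+Q_{yx}$ is not the same for all pairs of distinct letters, and let $0<\gamma<1$. Then $c=\sqrt{C(Q)}-\sqrt{C(Q^{(\gamma)})}$ is positive. There is $\delta=\delta(n,K,Q,\gamma)>0$ such that every $(\varepsilon,\delta)$-short tree $p$ satisfies*

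$$\frac{P_k(\mathrm{ML}(Q^{(\gamma)}),p)}{P_k(\mathrm{ML}(Q),p)}\le e^{-c\,\varepsilon\sqrt t\,k}\qquad\text{for all sufficiently large }k .$$

*Proof.* The Cauchy-Schwarz inequality gives $\langle m/r\rangle\langle r\rangle\ge\langle\sqrt m\rangle^2$, with equality exactly when $r$ is proportional to $\sqrt m$. For nonconstant $m$ and $0<\gamma<1$, Jensen's inequality gives

$$C(Q^{(\gamma)})=\langle m^{1-\gamma}\rangle\langle m^\gamma\rangle<\langle m\rangle=C(Q).$$

Every internal edge has $\sqrt{\ell_\sigma h_\sigma}\ge\omega$. Replacing $Q$ by $Q^{(\gamma)}$ therefore raises the minimum in (3) by at least $2c\omega$. For small $\delta$ this yields $E^-(\mathrm{ML}(Q^{(\gamma)}),p)-E^+(\mathrm{ML}(Q),p)>c\omega$. □

Informally, the square root arises as follows when $\pi$ is uniform. A site of type $j$ that supports an edge of length $t$ carries log-likelihood ratio about $\log(t/h)-\log m_j$. In the samples where ML is about to fail, the fitted length is of order $\sqrt{th}$ rather than $t$. This roughly halves the first term and leaves the second intact, so the true model overstates the difference between rare and common substitutions. Taking square roots of the rates restores the proportion.

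**Note.** No method that is consistent on all model trees has exponent above $t$. By the Chernoff-Stein lemma [23], its exponent is at most $D(p'\|p)$ for every model tree $p'$ of another topology. Let $p'$ tend to the contraction $p_0$ of the shortest internal edge. By data processing, $D(p_0\|p)\le-\sum_x\pi_x\log(e^{tQ})_{xx}\le t$.

The square-root model multiplies the shortfall from this ceiling by $\langle\sqrt m\rangle/\sqrt{\langle m\rangle}+o(1)$. This factor can be arbitrarily small, even for DNA. For example, give one letter frequency $z^3$, put $\mu_j=z$ for the pairs containing it, and treat the other three letters symmetrically. As $z\to0$, $\langle m\rangle$ diverges while $\langle\sqrt m\rangle$ stays bounded.

### Kimura's model

In K2P, transitions have rate $\alpha$ and transversions have rate $\beta$, with $\alpha+2\beta=1$. Let $\kappa=\alpha/\beta>1$. Then $Q^{(\gamma)}$ is the K2P matrix with ratio $\kappa^{1-\gamma}$, and

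$$C(Q^{(\gamma)})=(\alpha^{2-\gamma}+2\beta^{2-\gamma})(\alpha^{1+\gamma}+2\beta^{1+\gamma}).$$

This expression is symmetric about $\gamma=\frac12$. Thus $\sqrt\kappa$ is the best assumed ratio, every ratio in $(1,\kappa)$ beats the true one, and JC ties with the true model to the order of (3). For $\kappa=10$, the constant is about $0.708$ under both JC and the true model, and about $0.654$ under the square-root model.

**Note.** The ratio need not be known. Estimate it from the sites showing exactly two letters, as twice the ratio of transition sites to transversion sites. Truncate the estimate to a fixed compact subinterval of $(0,\infty)$ containing $\kappa$, and assume its square root. The proof of the lower bound treats each $q$ separately and is uniform over compact sets of assumed matrices. For the relevant $q$, Step 2 of Lemma 3.2 shows that the estimate is $\kappa+o(1)$. This method therefore also satisfies the lower bound in (3) with the optimal constant.

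### Optimality among all methods

The principle that a gain on one tree costs a comparable loss on a neighboring tree fails for the true model. The next theorem shows that it holds for the square-root model.

**Theorem 4.2.** *Let $\pi$ be uniform, let $M_0=\mathrm{ML}(Q^{(1/2)})$, and fix $c>\eta>0$. Let $\delta$ be sufficiently small, and let $p$ be an $(\varepsilon,\delta)$-short tree with either $n=4$ or $t\le\delta\varepsilon$. There is a model tree $p'$, obtained by replacing the shortest internal edge with a rival of length $t'\in[t/(2K^2),\,2K^2t]$, such that for every method $M$,*

$$E^-(M,p)\ge E^+(M_0,p)+c\omega\quad\Longrightarrow\quad E^+(M,p')\le E^-(M_0,p')-(c-\eta)\omega .$$

*Proof.* Let $\sigma$ be the shortest internal edge and $\tau$ a rival. For $t'$ in the stated range, $p'$ is short with $K$ and $\delta$ enlarged by fixed factors. The minimum in (3) is attained at $\sigma$ for $p$, and at $\tau$ for $p'$. Up to $o(\omega)$, the exponents of $M_0$ on these trees are

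$$f=t-2\langle\sqrt m\rangle\sqrt{th_\sigma},\qquad f'=t'-2\langle\sqrt m\rangle\sqrt{t'h_\tau}.$$

Since $\pi$ is uniform, $g_j^\sigma=m_jh_\sigma$ and $g_j^\tau=m_jh_\tau$. Take the test distribution with $a_j=\mu_j\sqrt{tg_j^\sigma}$ and $b_j=\mu_j\sqrt{t'g_j^\tau}$. Put

$$W=\sum_j\varphi(a_j,\mu_jg_j^\sigma),\qquad W'=\sum_j\varphi(b_j,\mu_jg_j^\tau).$$

Apply (10) to both trees, using the identity $\varphi(\sqrt{ab},a)+\varphi(\sqrt{ab},b)=(\sqrt a-\sqrt b)^2$. This gives

$$D(q\|p)=f+(W'-W)+o(\omega),\qquad D(q\|p')=f'-(W'-W)+o(\omega).$$

We have $W=\langle\sqrt m\rangle\sqrt{th_\sigma}\,(\log(\omega/\varepsilon^2)+O(1))$, and the same formula holds for $W'$ with $t'h_\tau$ in place of $th_\sigma$. So some $t'\sim th_\sigma/h_\tau$ gives $W'-W=(c-\eta/2)\omega$. This $t'$ lies in the stated range.

The hypothesis on $M$ now implies $E^-(M,p)>D(q\|p)$. Take empirical distributions $q_k\to q$. Conditionally on $q_k$, the method must return the topology of $p$ with probability tending to one. The conditional law of the data is the same under $p'$, where that answer is wrong. Hence $E^+(M,p')\le D(q\|p')$. □

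### Comparison with distance formulas

The four-point method resolves a quartet by choosing the split with the smallest sum of within-pair distances. We apply it with the formulas $\Delta_{\mathrm{JC}}$ and $\Delta_{\mathrm{K2P}}$ compared in [8]. Both equal $d+O(d^2)$, where $d$ is the proportion of differing sites.

**Proposition 4.3.** *On an $(\varepsilon,\delta)$-short DNA quartet with split $\sigma$, the four-point method with either formula has exponents*

$$t-2\sqrt{C(Q)\,t\max_\tau h_\tau}+o(\omega),$$

*where $\tau$ ranges over the two rivals of $\sigma$.*

*Proof.* Fix a rival $\tau$ and put $b=\langle g^\tau\rangle=C(Q)h_\tau$. If $D(q\|p)\le t$, all observed distances are $O(\varepsilon)$. The distance sum for $\tau$ minus that for $\sigma$ is then $\sum_\chi q(\chi)w(\chi)+O(\varepsilon^2)$. Here $w=2$ on $\sigma$-patterns and $w=-2$ on $\tau$-patterns. On the other patterns with at most two letters $w=0$, and on the rest $|w|\le1$.

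If $\tau$ is chosen, then $\sum qw\le O(\varepsilon^2)$. Apply (2) with $f=e^{-sw}$ and $e^{2s}=\sqrt{t/b}$. Since $\varepsilon^2e^s=o(\omega)$, this gives $D(q\|p)\ge t-2\sqrt{tb}-o(\omega)$.

Conversely, put $N=\sqrt{tb}$ and $N'=N(1+\varepsilon/\sqrt\omega)$. Take the test distribution with $a_j=N\mu_j$ and $b_j=N'\mu_jg^\tau_j/b$. Since $(N'-N)/\varepsilon^2\to\infty$, the split $\tau$ strictly beats $\sigma$ at this distribution and near it. By (10), its cost is $\varphi(N,t)+\varphi(N',b)+o(\omega)=t-2N+o(\omega)$. □

To this order, the distance methods replace $h_\sigma$ by $\max_\tau h_\tau$. This helps on some quartets and hurts on others, which is a topological bias. Changing the rates in ML alters only $C$, and so acts in the same direction on every short tree.

## Trees with long edges

Misspecified likelihood can be inconsistent on long trees [4], and we make no claim for the square-root model there. We now show that the true model can nevertheless be improved at any level of divergence, with no loss of exponent on any tree. In this section ML means $\mathrm{ML}(Q)$, and $Q$ may be any rate matrix, including JC.

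**Theorem 5.1.** *Let $|\mathcal A|\ge3$ and $n\ge4$. There is a method $M^*$, depending on $Q$, with the following properties.*

*(a) For every model tree $p$, $E^-(M^*,p)\ge E^-(\mathrm{ML},p)$ and $E^+(M^*,p)\ge E^+(\mathrm{ML},p)$.*

*(b) Let $S$ have one vertex of degree four and all other internal vertices of degree three. For Lebesgue-almost every choice $\ell$ of its edge lengths, there is $t_0>0$ such that $E^-(M^*,p)>E^+(\mathrm{ML},p)$ whenever $p$ is any of the three resolutions of $(S,\ell)$ with new edge length in $(0,t_0)$.*

We first describe the lengths to which (b) applies. Let $T_1,T_2,T_3$ be the resolutions of $S$. Let $p_i(u,\lambda)$ be the distribution on $T_i$ with new edge length $u$ and other lengths $\lambda$, and put $p_0=p_i(0,\ell)$. Derivatives are taken at $(0,\ell)$. On vectors with coordinate sum zero, use the Fisher inner product

$$y\cdot y'=\sum_\chi y(\chi)y'(\chi)/p_0(\chi).$$

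Suppose that the vectors $\partial_ep_0$ for $e\in S$ and the three vectors $\partial_up_i$ are linearly independent. Let $\mathcal N$ be the span of the $\partial_ep_0$. For each $i$ there is a unique pair $(\nu_i,\zeta_i)$ with $\nu_i>0$ such that the curve $b\mapsto p_i(b\nu_i,\ell+b\zeta_i)$ starts with a unit velocity $w_i\perp\mathcal N$. Let $Y_i$ be the second derivative of the logarithm of this curve at $b=0$.

Call $\ell$ *regular* if this independence holds and, for all $i\ne i'$,

$$Y_i-Y_{i'}\notin\mathcal V_{ii'}:=\operatorname{span}\{1,\ \partial_u\log p_i,\ \partial_u\log p_{i'},\ \partial_e\log p_0\ (e\in S)\}.$$

**Lemma 5.2.** *If $|\mathcal A|\ge3$, then almost every $\ell$ is regular.*

The lemma is proved in the Appendix.

*Proof of Theorem 5.1.* For a model tree $p$ with topology $T$, put

$$\rho(p)=\inf_{q\in G_T}D(q\|p),\qquad\mathcal B_p=\{q:D(q\|p)\le\rho(p)\}.$$

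Let $\Omega_T$ be the closure of the union of these balls over all model trees with topology $T$. By continuity, $T$ maximizes the likelihood at every strictly positive point of $\Omega_T$.

The method $M^*$ returns $T$ if $\Omega_T$ is strictly nearer to the empirical distribution, in Euclidean distance, than every other $\Omega_U$. If there is no such $T$, it returns the ML tree.

If $M^*$ errs while ML does not, then $q\notin\Omega_T$, so $D(q\|p)>\rho(p)\ge E^+(\mathrm{ML},p)$. The method of types now proves (a).

Suppose that $\mathcal B_p$ meets no $\Omega_U$ with $U\ne T$. Then $M^*$ returns $T$ on an open set containing $\mathcal B_p$, and compactness gives $E^-(M^*,p)>\rho(p)$. To prove (b), it therefore suffices to refute the following assumption: $\ell$ is regular, and along a sequence $t\to0$ the tree $p=p_1(t,\ell)$ has a point $q\in\mathcal B_p\cap\Omega_U$ with $U\ne T_1$. We pass to subsequences freely.

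*Step 1: two balls through $q$.* Every model tree of another topology lies in $G_T$. Hence $\rho(p)\le D(r\|p)$ for every limit $r$ of such trees. In our case $\rho(p)\le D(p_0\|p)=O(t^2)$, so $q=p_0+O(t)$ is strictly positive. Taking for $r$ the tree with all lengths zero, and using $(e^{uQ})_{xx}\ge\pi_x$, shows that $\rho$ is bounded over all model trees.

The point $q$ is a limit of points in balls with centers of topology $U$. Their radii are bounded and $q>0$, so a subsequence of the centers converges to a strictly positive $p'$ in the closed family of $U$. It follows that

$$\mathcal B'=\{r:D(r\|p')\le D(q\|p')\}\subset\Omega_U,\qquad\mathcal B=\{r:D(r\|p)\le D(q\|p)\}\subset\Omega_{T_1}.$$

*Step 2: the picture at scale $t$.* Consider data $p_0+ty+o(t)$, and write $y_i=y\cdot w_i$ and $y_i^+=\max(y_i,0)$. By compactness and identifiability, only the three resolutions of $S$ can maximize the likelihood, and their fitted parameters tend to $(0,\ell)$. By independence of the derivatives, these parameters are within $O(t)$ of $(0,\ell)$.

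Near $p_0$, relative entropy is asymptotic to half the squared Fisher distance. So the fitted distribution on $T_i$ is

$$p_0+t\,(y_{\mathcal N}+y_i^+w_i)+o(t), \tag{11}$$

where $y_{\mathcal N}$ is the projection of $y$ on $\mathcal N$. Its log-likelihood is $\frac12t^2(y_i^+)^2+o(t^2)$ plus a term independent of $i$. If $T_i$ is optimal along the sequence, then $y$ lies in the closed cone

$$Z_i=\{y:\ y_i^+\ge y_{i'}^+\text{ for all }i'\}.$$

We may take $U=T_2$ and $q=p_0+tz+o(t)$, with $z\in Z_1\cap Z_2$. Write $p=p_0+t(aw_1+d)+o(t)$, where $a>0$ and $d\in\mathcal N$. Since $\mathcal B\subset\Omega_{T_1}$, the open ball centered at $aw_1+d$ with $z$ on its boundary lies in $Z_1$.

The point $\frac a2(w_1+w_2)+d$ has $y_1=y_2>0$, so it is not interior to $Z_1$. The radius of this ball is therefore at most $\frac a2|w_1-w_2|<a$. Consequently $z_1>0$, and so $z_2=z_1>0$. In particular $q\ne p$.

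*Step 3: $p'=p_0+O(t)$.* Suppose instead that $|q-p'|/t\to\infty$. For fixed $y$,

$$D(q+ty\|p')-D(q\|p')=t\sum_\chi y\log(q/p')+O(t^2).$$

By Pinsker's inequality, the functional $y\mapsto\sum y\log(q/p')$ has norm at least a constant times $|q-p'|$. After normalization it converges to a nonzero functional. Whenever the limit is negative at $y$, we have $q+ty\in\mathcal B'$ for small $t$, and thus $z+y\in Z_2$.

The closed cone $Z_2$ therefore contains a closed half-space through the origin. But take a vector with $(y_1,y_2,y_3)=(1,0,-1)$. Neither it nor its negative lies in $Z_2$, a contradiction. Hence $p'=p_0+t(a'w_2+d')+o(t)$, with $a'\ge0$ and $d'\in\mathcal N$.

*Step 4: an exact identity.* Let $\hat p$ and $\hat p'$ be the fits to $q$ on $T_1$ and $T_2$. They are unique, because the log-likelihood is strictly concave in a fixed neighborhood of $(0,\ell)$. They differ, by (11).

A maximum of smooth functions over a compact set is differentiable wherever the maximizer is unique, with the gradient of the maximizing function [24]. So $L_{T_1}-L_{T_2}$ is differentiable at $q$, with nonconstant gradient $\xi=\log\hat p-\log\hat p'$. This difference vanishes at $q$. Near $q$ it is nonnegative on $\mathcal B$ and nonpositive on $\mathcal B'$. Thus, modulo constant functions,

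$$\log p-\log q=\theta_1\xi,\qquad\log q-\log p'=\theta_2\xi, \tag{12}$$

with $\theta_1>0$ and $\theta_2\ge0$. With $\theta=1/(\theta_1+\theta_2)$, again modulo constants,

$$\log\hat p-\log\hat p'=\theta\,(\log p-\log p'). \tag{13}$$

By (11), $\xi/t\to z_1(w_1-w_2)/p_0$. Taking first-order terms in (12) gives $a'=a$ and $d'=d$, and places $z$ on the segment from $aw_1+d$ to $aw_2+d$. Since $z_1=z_2$, it is the midpoint. Therefore

$$z_{\mathcal N}=d,\qquad z_1=\theta_0a,\qquad\theta\to\theta_0:=\tfrac12(1+w_1\cdot w_2)\in(0,1).$$

*Step 5: second-order terms.* Taylor's theorem gives

$$\log p_i(b\nu_i,\ell+b\zeta_i+\lambda)=\log p_i(0,\ell+\lambda)+b\frac{w_i}{p_0}+b\,\Gamma_i\lambda+\tfrac12b^2Y_i+O\big((|b|+|\lambda|)^3\big),$$

where $\Gamma_i$ is linear and the first term does not depend on $i$.

Let $\lambda_0$ be the change of lengths corresponding to $d\in\mathcal N$. Both $p$ and $p'$ have coordinates $(b,\lambda)=t(a,\lambda_0)+o(t)$. Both $\hat p$ and $\hat p'$ have coordinates $t(\theta_0a,\lambda_0)+o(t)$.

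Reduce (13) modulo $\mathcal V_{12}$, which removes all linear terms exactly. Divide by $t^2$ and let $t\to0$. The terms quadratic in $\lambda$ cancel within each side, and the mixed terms agree on the two sides. What remains is

$$\tfrac12a^2(\theta_0^2-\theta_0)(Y_1-Y_2)\in\mathcal V_{12}.$$

This contradicts regularity. Lemma 5.2 completes the proof. □

## Conclusions

For a fixed number of taxa and sufficiently short edges of comparable lengths, the true substitution model is in general not the one under which ML errs least. Among reversible models with the correct base frequencies, the best choice to the order computed divides each rate $Q_{xy}$ by $\sqrt{Q_{xy}+Q_{yx}}$. For K2P it lies halfway, on a logarithmic scale, between the two models compared in [8]. Its advantage holds for every topology, so it cannot be attributed to a favored tree. Theorem 5.1 shows that, for alphabets of at least three letters, true-model ML is also inadmissible in error exponent on the full set of model trees.

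These results concern the limit of long sequences. The ratio of error probabilities tends to zero exponentially, but the relative gain in the exponent is only of order $\varepsilon/\sqrt t$. We have not bounded the sequence length at which the gain becomes visible. The threshold $\delta$ may depend on the number of taxa, and $M^*$ is not offered as a practical algorithm. It remains open whether the square-root law holds with a threshold independent of $n$, and whether the strict improvement in Theorem 5.1 extends to almost every model tree.

## Appendix

### Proof of Lemma 5.2

At $\ell=0$, the vectors $\partial_ep_0$ and $\partial_up_i$ have disjoint nonempty supports among the nonconstant patterns. They are analytic in $\ell$, so they are independent for all small $\ell$ and for almost every $\ell$.

Where independence holds, $\nu_i^2$, $\zeta_i/\nu_i$ and $Y_i$ are ratios of functions analytic on the whole positive orthant. The condition $Y_1-Y_2\notin\mathcal V_{12}$ says that a Gram determinant, also such a ratio, is nonzero. It suffices to verify this at one point, and the other pairs are treated identically.

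Give every edge of $S$ length $\varepsilon$, and let $\varepsilon\to0$. By symmetry, assume $\nu_1\ge\nu_2$. Name the four leaf sets so that the new splits are $\sigma_1=X_1X_2|X_3X_4$ and $\sigma_2=X_1X_3|X_2X_4$. Let $\chi^*$ have three distinct letters on $X_1\cup X_2$, $X_3$ and $X_4$. Put

$$V_e=\partial_e\log p_0,\qquad V_i=\partial_u\log p_i,\qquad\hat Y_i=Y_i/\nu_i^2 .$$

Termwise differentiation gives $V_e=O(1/\varepsilon)$ on every pattern, so $\partial_up_i\cdot\partial_ep_0=O(1/\varepsilon)$. The split patterns of $S$ alone show that the Fisher Gram matrix of the $\partial_ep_0$ is at least a positive constant times $I/\varepsilon$. Hence $\zeta_i/\nu_i=O(1)$.

Thus $\hat Y_i=\ddot p/p_0-(\dot p/p_0)^2$, where the derivatives are along the bounded direction $(1,\zeta_i/\nu_i)$, and $\ddot p=O(1)$. Counting changes as in Lemma 2.4 gives the following orders. Here $f$ is an edge of $S$, and $\Theta$ denotes a positive quantity of the exact order shown.

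| Pattern | $V_e$ | $V_1$ | $V_2$ | $\hat Y_1$ | $\hat Y_2$ |
|---|---|---|---|---|---|
| $x^n$ | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $(f;j)$ | $\mathbf 1_{e=f}/\varepsilon+O(1)$ | $O(1)$ | $O(1)$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| $(\sigma_1;j)$ | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ | $O(1)$ | $-\Theta(\varepsilon^{-4})$ | $O(\varepsilon^{-2})$ |
| $(\sigma_2;j)$ | $O(\varepsilon^{-1})$ | $O(1)$ | $\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ | $-\Theta(\varepsilon^{-4})$ |
| $\chi^*$ | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ | $O(1)$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |

The patterns in the last three rows have $p_0\asymp\varepsilon^2$. For the last row, $\chi^*$ can arise from a change on $\sigma_1$ and one further change. On $T_2$ it needs two changes on edges of $S$.

Suppose that $Y_1-Y_2\in\mathcal V_{12}$. Then there are coefficients with

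$$\varepsilon^2\big(\hat Y_1-(\nu_2/\nu_1)^2\hat Y_2\big)=c_0+c_1V_1+c_2V_2+\sum_{e\in S}c_e\,\varepsilon V_e .$$

Put $J=1+|c_1|+|c_2|$. The first two rows of the table give $c_0=O(J)$ and $c_e=O(J)$ for every $e$. The next two rows give

$$c_1=-\Theta(1)+O(\varepsilon^2J),\qquad c_2=O(1)+O(\varepsilon^2J).$$

So $J=O(1)$, and $c_1$ is bounded away from zero. The last row now reads $c_1\,\Theta(\varepsilon^{-1})=O(1)$, which is impossible for small $\varepsilon$. □
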